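\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{itemsep=0pt,topsep=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Neural Networks as Recognizers of Regular Languages:\\
An Undecidable Boundary and a Dense Spectrum of Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic finite automaton (DFA) can be unrolled into a feedforward network with $O(T)$ neurons for inputs of length $T$. Which automata need only a bounded number of neurons? We prove that no algorithm answers this question. It is $\Sigma^0_2$-complete for ReLU and threshold networks, and $\Sigma^0_2$-hard for sigmoid, tanh and GELU networks. It is undecidable even whether two ReLU neurons suffice or $\Omega(\sqrt T)$ are required. The possible sizes also admit no finite classification. For every rational $\alpha\in(0,1/2]$ we construct a regular language that needs $\Theta(T^\alpha)$ ReLU neurons, and we construct others whose size tends to infinity as slowly as any prescribed computable rate. All lower bounds allow arbitrary depth, wiring and real weights. By contrast, the Boolean circuit sizes of regular languages fall into three decidable classes. Finally, for languages with a neutral letter, we characterize the fixed-size boundary effectively and show that no exponent strictly between $0$ and $1/2$ occurs.
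\end{abstract}

\section{Introduction}

Finite automata are a standard test of whether a neural network can carry out a symbolic computation. Dhayalkar \cite{source} simulates a DFA by giving each input symbol its own block of layers, so the network grows linearly with the input. That paper also asks for the boundary of what networks of \emph{fixed} depth and width can recognize, and proposes that it is the class of regular languages. The unrolled networks do not have fixed depth, however, and some regular languages have no fixed-size networks (Section~\ref{sec:examples}). Two questions remain. Which regular languages have fixed-size networks? How many neurons can the others require?

Other models suggest a short answer to both. For communication protocols, quantum query algorithms and Boolean circuits, regular languages fall into a few classes, and the class can be read from the algebra of the automaton \cite{tt,ags,gm}. We show that neural networks have no such classification:
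\begin{itemize}
\item \textbf{The boundary is undecidable.} Whether a DFA has fixed-size ReLU networks is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. The hardness holds for all the usual activations (Theorem~1).
\item \textbf{There is no gap above constant size.} The size can tend to infinity more slowly than any given computable rate. When it is bounded, the bound is not controlled by any computable function of the number of states (Corollary~1.1).
\item \textbf{Every rational exponent up to $1/2$ occurs,} with upper and lower bounds that match up to a constant factor (Theorem~2).
\item \textbf{A neutral letter makes the boundary decidable.} Fixed-size ReLU networks then detect exactly the capped letter counts, the order of first occurrences and the order of last occurrences (Theorem~3).
\end{itemize}

One mechanism drives the first three results. A network with $s$ neurons sees its input through $s+1$ linear measurements. Suppose that a change that affects membership is an integer combination of changes that do not. If the harmless changes can occur at many other positions, they act as noise that masks the important one. A regular language can control both where this noise occurs and which linear relations it satisfies. Controlling its location gives the exponents, and controlling its relations gives Diophantine equations.

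\section{Related Work}

\textbf{Automata in Neural Networks:} Alon, Dewdney and Ott \cite{ado} and Indyk \cite{indyk} bound the size of recurrent simulations in terms of the number of states. Liu et al.\ \cite{liu} simulate automata by shallow transformers. We follow the feedforward setting of \cite{source}, fix the automaton, and let the input length grow. For threshold circuits of unrestricted depth, parity needs $\Theta(\log T)$ gates \cite{wegener} and inner product modulo $2$ needs $\Theta(T)$ \cite{ros}.

\textbf{Classifications of Regular Languages:} The closest work is the trichotomy of G\"oller and Manuel \cite{gm} for unbounded fan-in Boolean circuits. The gate complexity of a regular language is constant, or between $\log T$ and $\log T\log\log T$, or linear, and the case is decidable. They name threshold gates as a direction for further study. Our results show that with such gates both the decidability and the gap below $\log T$ disappear.

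\textbf{Lower Bounds for Real Weights:} Koiran \cite{koiran} used VC dimension to prove size lower bounds for circuits with unbounded weights, including $\Omega(T^{1/4})$ for sigmoidal circuits. Lemma~2 builds on his method, on sign-pattern counting as in \cite{gj}, and on the information argument for random access codes \cite{antv}. We apply these to real inputs that encode no word. This lets us treat signals that are only integer combinations of the noise, and noise that changes with the distance from the signal.

\textbf{Other Borrowed Tools:} Merging linear equations into one is standard for exact threshold circuits \cite{hp}. Digit extraction comes from \cite{bmm}, and the equal-sums obstruction in Theorem~3 is classical in threshold logic \cite{elgot}. Our reduction is related in spirit to undecidability proofs for knapsack in nilpotent groups \cite{klz} and for reachability in linear control systems \cite{fopsw}.

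\textbf{Summary:} Earlier work gives finite classifications in other models and bounds for individual functions in this one. We know of no earlier undecidability result, or infinite family of exact growth rates, for the feedforward size of regular languages.

\section{Theoretical Framework}

\subsection{Preliminaries: Networks and Their Size}

A word $w\in\Sigma^T$ is presented as the concatenation $\enc w\in\R^{T|\Sigma|}$ of the one-hot vectors of its letters. A \emph{$\sigma$-network of size $s$} has $s$ hidden neurons in sequence. Each applies the activation $\sigma$ to an affine function of the input and the earlier neurons. The output $f(x)\in\{0,1\}$ is $1$ when a final affine function of the input and the neurons is nonnegative. Weights are arbitrary reals. They may depend on $T$, as the input dimension does.

Let $N_L^\sigma(T)$ be the least $s$ such that, for each length at most $T$, some $\sigma$-network of size at most $s$ decides $L$ on the words of that length. We omit $\sigma$ for ReLU. The language is \emph{fixed-size} for $\sigma$ if $N_L^\sigma$ is bounded, that is, if bounded depth and bounded hidden width suffice. Asymptotic constants may depend on $L$.

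Call $\sigma$ \emph{tame} if it is the threshold function $\I[z\ge0]$, or if it is continuous, not affine, and definable in an o-minimal expansion of the real field. ReLU, leaky ReLU, sigmoid, tanh, softplus, SiLU and GELU are tame \cite{wilkie,speissegger}. We use three facts about such structures \cite{vdd}:
\begin{enumerate}[label=(O\arabic*)]
\item A definable family of sets has finite VC dimension.
\item In a definable family of subsets of $\R$, the number of connected components is bounded.
\item A definable function $\R\to\R$ is $C^2$ outside a finite set.
\end{enumerate}

A subset of $\Sigma^T$ is \emph{flat} if it consists of the words whose encodings satisfy some finite system of affine equations with integer coefficients. A language is flat if it is flat at every length.

\subsection{Theorem 1: Undecidability of the Fixed-Size Boundary}

\emph{Consider DFAs over $\{0,1\}$, and let $L$ be the language of the given DFA.}
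\begin{enumerate}[label=(\alph*)]
\item \emph{No algorithm distinguishes the following cases, even when promised that one holds:}
\begin{itemize}
\item \emph{$N_L^\sigma(T)\le2$ for every $T$ and every tame $\sigma$;}
\item \emph{$L$ is fixed-size for no tame $\sigma$, and needs $\Omega(\sqrt T)$ ReLU or threshold neurons.}
\end{itemize}
\item \emph{For every tame $\sigma$, deciding whether $L$ is fixed-size is $\Sigma^0_2$-hard. For ReLU and threshold networks it is $\Sigma^0_2$-complete.}
\end{enumerate}
(See Appendix A.1.)

Thus no checkable property of the minimal automaton, such as a finite list of algebraic identities, describes the boundary. The networks have no recurrence and do not simulate Turing machines. The undecidability comes from asking whether linear measurements of the input lose the answer.

\subsection{Corollary 1.1: No Gap Above Constant Size}

\emph{Let $\sigma$ be ReLU or the threshold function.}
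\begin{enumerate}[label=(\alph*)]
\item \emph{For every computable, nondecreasing, unbounded $g:\N\to\N_{>0}$, some regular $L\subseteq\{0,1\}^*$ has $N_L^\sigma(T)\to\infty$ and $N_L^\sigma(T)=O(g(T))$.}
\item \emph{No computable function of $n$ bounds $\sup_T N_L^\sigma(T)$ over the fixed-size languages of $n$-state binary DFAs.}
\end{enumerate}
(See Appendix A.2.)

\subsection{Lemma 1: Flat Tests via Two Neurons}

\emph{Let $\sigma$ be tame. Every flat subset of $\Sigma^T$ is decided by one hidden layer of two neurons. A Boolean formula of length $k$ in flat tests is decided by a network whose size is bounded in terms of $k$ alone, and is $O(k)$ for ReLU and threshold networks.} (See Appendix A.3.)

This lemma checks the input format in all our constructions. In particular, a word that spells out the transitions of an automaton is a valid run exactly when certain linear equations hold.

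\subsection{Lemma 2: Information Visible to a Small Network}

For a network $f$, let $\Pi_f(M)$ be the maximum, over shifts $h_1,\dots,h_M$, of the number of distinct vectors $(f(x+h_1),\dots,f(x+h_M))$ as $x$ ranges over all real inputs.
\begin{enumerate}[label=(\alph*)]
\item \emph{A ReLU or threshold network of size at most $s$, where $s\ge1$, has $\ln\Pi_f(M)=O(s(s+\log M))$. For tame $\sigma$ there is $C_{\sigma,s}$ such that every $\sigma$-network of size at most $s$ has $\ln\Pi_f(M)\le C_{\sigma,s}\ln(M+1)$ and changes value at most $C_{\sigma,s}$ times along any line.}
\item \emph{Let $X_1,\dots,X_m$ be independent and uniform on a finite set $A$, and let $Z$ be an input vector determined by them. Let each $h_i$ be chosen, as a function of $X_1,\dots,X_{i-1}$, from one fixed set of at most $M$ shifts. For any $\xi_i,\xi_i'\in A$, put}
\[
\varepsilon_i=\E[f(Z+h_i)\mid X_i=\xi_i]-\E[f(Z+h_i)\mid X_i=\xi_i'].
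\]
\emph{Then $\sum_i\varepsilon_i^2\le|A|\ln\Pi_f(M)$.}
\end{enumerate}
(See Appendix A.4.) None of these bounds depends on the input dimension.

\subsection{Lemma 3: Masking by a Lattice of Noise}

\emph{Let $A\subset\R^d$ be finite and nonempty, and let $\Lambda$ be the additive group generated by differences of its elements. Let $P$ be a finite set of pairs $(y,y')$ with $y-y'\in\Lambda$. There is $C=C(A,P)$ with the following property. For a network $f$ on $(\R^d)^m$, let $p_i(y)$ be its acceptance probability when slot $i$ holds $y$ and the other slots hold independent uniform elements of $A$. Then some $i$ satisfies}
\[
|p_i(y)-p_i(y')|\le C\sqrt{\ln\Pi_f(m)/m}\qquad\text{for all }(y,y')\in P.
\]
(See Appendix A.5.)

For tame networks of bounded size the right side tends to $0$ as $m\to\infty$. In some slot, such a network therefore sees the given vectors only modulo $\Lambda$.

\subsection{Lemma 4: Hardness of Modular Counting}

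\emph{Let $\sigma$ be tame, and let $\varphi:\N\to\{0,1\}$ be eventually periodic but not eventually constant. The size needed to compute $\varphi(x_1+\dots+x_n)$ on $\{0,1\}^n$ tends to infinity with $n$.} (See Appendix A.6.)

\subsection{Theorem 2: Realization of Every Rational Exponent}

\emph{For every rational $\alpha\in(0,1/2]$ there is a regular language $L\subseteq\{0,1\}^*$ with}
\[
N_L(T)=\Theta(T^\alpha).
\]
(See Appendix A.7.)

The language contains one answer bit that can be read along several tracks. Each track is noisy at certain distances from the answer, and the input chooses those distances. The exponent is the cost of the best track under the worst choice. The lower bound shows that no combination of tracks, linear or not, does better.

\subsection{Theorem 3: The Boundary with a Neutral Letter}

A letter is \emph{neutral} if inserting or deleting it never affects membership. State-tracking tasks with a ``do nothing'' action have one. A finite monoid is \emph{aperiodic} if some $\omega\ge1$ satisfies $x^\omega=x^{\omega+1}$ for all $x$.

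\emph{Let $L$ be regular with a neutral letter and syntactic monoid $M$.}
\begin{enumerate}[label=(\alph*)]
\item \emph{For ReLU networks, and for threshold networks, the following are equivalent:}
\begin{enumerate}[label=(\roman*)]
\item \emph{$L$ is fixed-size.}
\item \emph{$M$ is aperiodic, and $xu\,xy\,vz=xu\,yx\,vz$ for all $x,y,u,v\in M$ and $z\in\{x,y\}$.}
\item \emph{For some $k$, membership depends only on the letter counts capped at $k$, the order of the letters' first occurrences, and the order of their last occurrences.}
\end{enumerate}
\item \emph{Either $N_L(T)=O(\log T)$ or $N_L(T)=\Omega(\sqrt T)$.}
\end{enumerate}
\emph{The condition in (a) and the alternative in (b) are decidable from a DFA.} (See Appendix A.8.)

\section{Examples}\label{sec:examples}

\subsection{The Two Test Languages of \cite{source}}
The non-regular language $\{a^nb^n\}$ has at most one word of each length. It is flat, so two neurons suffice. Parity has a two-state DFA, but by Lemma~4 it is fixed-size for no tame activation. When weights may depend on the length, the fixed-size and regular languages are therefore incomparable.

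\subsection{A Language with Exponent One Third}
After bookkeeping letters and blanks are erased, the language of Theorem~2 for $\alpha=1/3$ is
\[
(bc+cb)^*\,(ab+ba)^*\;ac\;(ab+ba+bc+cb)^*.
\]
The difficulty is to tell $ac$ from $ca$. Suppose the second block has length $d$. Looking at the letter $c$, a network finds a quiet stretch of length $d$ before the answer, and about $T/d$ measurements suffice. Looking at the letter $a$, it finds only $d$ noisy positions before the answer, and about $\sqrt d$ neurons suffice once the answer is located. These costs balance at $d=T^{2/3}$.

\subsection{A Three-State Automaton Outside the Boundary}
Over $\{a,b,c\}$, the property ``the first $a$ precedes the first $b$'' is fixed-size. The property ``some $a$ precedes some $b$'' is not fixed-size for ReLU networks. It separates $bbaa$ from $baba$, which violates Theorem~3(a)(ii).

\section{Conclusion}

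The regular languages with fixed-size feedforward networks form an undecidable class. Beyond that class, optimal ReLU sizes include arbitrarily slow growth and every rational power up to the square root. Both facts come from linear relations among the encodings of words. With a neutral letter, the boundary has a simple description and the intermediate exponents disappear.

\section{Limitations}

The results concern exact recognition with weights of unrestricted precision. They do not address training, and we report no experiments. The tight exponents are proved for ReLU networks only. We do not determine the entire set of exponents, and in particular we leave open whether an irrational one occurs.

\begin{thebibliography}{99}
\bibitem{ags} S. Aaronson, D. Grier, and L. Schaeffer. A quantum query complexity trichotomy for regular languages. \emph{FOCS}, 2019.
\bibitem{ado} N. Alon, A. K. Dewdney, and T. J. Ott. Efficient simulation of finite automata by neural nets. \emph{J. ACM} 38, 1991.
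\bibitem{antv} A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. \emph{J. ACM} 49, 2002.
\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{source} S. R. Dhayalkar. Neural networks as universal finite-state machines: A constructive deterministic finite automaton theory. arXiv:2505.11694, 2025.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{elgot} C. C. Elgot. Truth functions realizable by single threshold organs. \emph{Switching Circuit Theory and Logical Design}, 1961.
\bibitem{fopsw} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575, 2018.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
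\bibitem{gm} S. G\"oller and A. Manuel. A circuit complexity trichotomy for regular languages. arXiv:2611.03615, 2026.
\bibitem{hp} K. A. Hansen and V. V. Podolskii. Exact threshold circuits. \emph{CCC}, 2010.
\bibitem{indyk} P. Indyk. Optimal simulation of automata by neural nets. \emph{STACS}, 1995.
\bibitem{koiran} P. Koiran. VC dimension in circuit complexity. ECCC TR95-051, 1995.
\bibitem{klz} D. K\"onig, M. Lohrey, and G. Zetzsche. Knapsack and subset sum problems in nilpotent, polycyclic, and co-context-free groups. arXiv:1507.05145, 2015.
\bibitem{liu} B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. \emph{ICLR}, 2023.
\bibitem{mat} Yu. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{ros} V. P. Roychowdhury, A. Orlitsky, and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. \emph{IEEE Trans. Inform. Theory} 40, 1994.
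\bibitem{soare} R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{speissegger} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 1999.
\bibitem{tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{tt} P. Tesson and D. Th\'erien. Complete classifications for the communication complexity of regular languages. \emph{Theory Comput. Syst.} 38, 2005.
\bibitem{wegener} I. Wegener. The complexity of the parity function in unbounded fan-in, unbounded depth circuits. \emph{Theoret. Comput. Sci.} 85, 1991.
\bibitem{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\end{thebibliography}

\appendix
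\section{Appendix}

Two observations are used throughout.

\textbf{ReLU Operations:} On a finite set of inputs, a threshold gate is computed exactly by two ReLUs. The product of a bit $\beta$ and a real $y\in[-K,K]$ is $\mathrm{ReLU}(y+2K\beta-K)-K\beta$. Hence comparisons, Boolean operations and multiplications by bits each cost $O(1)$ neurons. Affine operations cost none.

\textbf{Binary Alphabets:} We build languages over larger alphabets and then replace each letter by its one-hot code. Being a sequence of valid codes is a regular and flat condition, and the old and new encodings are affine functions of each other. This preserves regularity, flatness and all the bounds below.

\subsection*{A.1 Proof of Theorem 1: Undecidability of the Fixed-Size Boundary}

The proof uses Lemmas 1--4, whose proofs do not depend on it.

\textbf{Diophantine Systems:} A \emph{system} $\mathcal S$ consists of $n\ge1$ constraints on $a=(a_1,\dots,a_r)\in\N^r$, each of the form
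\[
a_i=1\qquad\text{or}\qquad(a_k,a_h)=(a_i+a_j,\;a_ia_j).
\]
Any polynomial equation over $\N$ becomes such a system after adding variables. Write it as $P+1=Q+1$ with nonnegative coefficients, evaluate both sides one operation at a time, and express the final equality as a multiplication by $1$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, from an index of a computably enumerable set $W\subseteq\N^d$ one can therefore compute a system whose solutions project onto $W$ in the first $d$ coordinates. In particular, solvability is undecidable.

Associate with the two kinds of constraint the following polynomials in $D$:
\begin{equation}\label{eq:poly}
D^{a_i}-D,\qquad D^{a_k}+D^{a_h}+D-D^{a_i}-D^{a_j}-D^{a_h+1}.
\end{equation}
A polynomial $\sum_tc_tD^t$ is divisible by $(D-1)^3$ exactly when
\begin{equation}\label{eq:mom}
\textstyle\sum_tc_t=\sum_ttc_t=\sum_tt^2c_t=0.
\end{equation}
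For the first polynomial this says $a_i=1$. For the second it says $a_k=a_i+a_j$ and $a_k^2-a_i^2-a_j^2=2a_h$. So a constraint holds exactly when $(D-1)^3$ divides its polynomial.

\textbf{Tables:} A \emph{table} is a $0/1$ matrix with $6n$ rows and columns $0,\dots,\ell-1$, where $\ell\ge4$. Each constraint owns three positive rows and three negative rows. They define a polynomial whose coefficient of $D^t$ is the signed sum of their entries in column $t$. The table is \emph{balanced} if $(D-1)^3$ divides all $n$ polynomials. We use two kinds of table.
\begin{itemize}
\item A \emph{decoy} is a balanced table that vanishes outside some four consecutive columns.
\item A \emph{query for $a$} has any width $\ell\ge\max_ia_i+4$. Each monomial of \eqref{eq:poly} is assigned its own row of the appropriate sign, which has a single $1$ in the column given by the exponent. Unused rows are zero.
\end{itemize}
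A query for $a$ is balanced exactly when $a$ solves $\mathcal S$.

Every balanced table $w$ can be written as
\begin{equation}\label{eq:span}
w=\sum_j\lambda_jw_j,\qquad\lambda_j\in\mathbb Z,\qquad\sum_j\lambda_j=1,
\end{equation}
with decoys $w_j$ of the same width. Indeed, each polynomial of $w$ is an integer combination of the $D^t(D-1)^3$ with $0\le t\le\ell-4$. These have coefficients $-1,3,-3,1$, so decoys realize them. After subtracting the corresponding combination, every signed column sum of every constraint is zero. The remainder is thus an integer combination of decoys that have one positive and one negative entry, in the same column and constraint. Finally, the zero table is a decoy, and its coefficient can be chosen to make $\sum_j\lambda_j=1$.

\textbf{An Automaton for Tables:} Label each column with its \emph{role} (decoy or query) and with three flags. The flags \emph{first} and \emph{last} identify the end columns. The flag \emph{open} holds on all columns of a decoy, and on the columns $t<a_1$ of a query for $a$.

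The labeled tables, read column by column, form an effectively regular language. For decoys there are finitely many possible windows of four columns. For queries, a nondeterministic automaton guesses one marker column $a_i$ for each variable. Column $t$ is then determined by the markers at $t$ and $t-1$ and by whether $t=1$. The automaton does not test whether a query is balanced.

Take the minimal DFA of this language without its dead state. Because of the end flags, no transition enters its initial state, and it has one final state, which no transition leaves. Merge these two states into a state $\iota$. The closed walks at $\iota$ now spell exactly the sequences of labeled tables.

\textbf{The Languages:} A \emph{frame} consists of $6n+3$ letters, drawn from disjoint alphabets for the following four kinds:
\begin{itemize}
\item one transition of the automaton, which specifies a labeled column;
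\item $6n$ entry letters (bit, color);
\item one control letter (first, last, color, mark, sum);
\item one mark letter (role, open, mark).
\end{itemize}
Color, mark and sum are bits. Consider these conditions on a word.
\begin{enumerate}[label=(W\arabic*)]
\item It is a sequence of frames. In each frame the entry bits, role and flags agree with the transition, all colors agree, and the two marks agree.
\item The transitions form a closed walk at $\iota$, and exactly one is the first column of a query.
\item If a frame is not flagged last, the next frame has the same color, and its sum is the current $\text{sum}\oplus\text{mark}$.
\item A control letter flagged first has sum $0$. A mark letter with mark $1$ is flagged open.
\item A control letter flagged last has $\text{color}=\text{sum}\oplus\text{mark}$.
\end{enumerate}
The frames of one table form a \emph{record}. Each record has a single color, and (W5) says that this color is the parity of the record's marks. Define
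\begin{align*}
L'_{\mathcal S}&=\{\text{words satisfying (W1)--(W4) whose query has color }0\},\\
L_{\mathcal S}&=\{\text{words satisfying (W1)--(W5) whose query has color }0\}.
\end{align*}
Both are effectively regular. We call a word \emph{well-formed} if it satisfies the relevant list of conditions.

\textbf{Three Flat Tests:} First, well-formedness is flat. The indicator of any property of the letter at one position is linear in the encoding. Apart from the count in (W2), which is also linear, every condition equates such an indicator with a constant or with another such indicator. For the walk, equate the indicators that one transition enters a given state and that the next leaves it. For (W3), use the control letters of frames $t$ and $t+1$:
\begin{align*}
\I[\text{not last, color}=1]_t&=\I[\text{not first, color}=1]_{t+1},\\
\I[\text{not last, sum}\oplus\text{mark}=1]_t&=\I[\text{not first, sum}=1]_{t+1}.
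\end{align*}
These express (W3) because frame $t$ is last exactly when frame $t+1$ is first. At lengths not divisible by $6n+3$, use the equation $0=1$.

Next, concatenate all tables of a word. Let $\mathsf B$ be the test that the resulting table is balanced. Let $\mathsf B_1$ be the same test after all entries of color $0$ are replaced by zero. Both are flat by \eqref{eq:mom}. Each decoy contributes multiples of $(D-1)^3$, and powers of $D$ do not affect divisibility. So on well-formed words,
\begin{equation}\label{eq:tests}
\mathsf B\iff\text{the query is balanced},\qquad
\mathsf B_1\iff\text{the query is balanced or has color }0.
\end{equation}

\textbf{Upper Bounds:} If $\mathcal S$ has no solution, $L'_{\mathcal S}$ consists of the well-formed words passing $\mathsf B_1$. It is flat, and two neurons suffice by Lemma~1.

Let $\nu(T)$ be the largest $a_1$ among solutions with all coordinates at most $T$, or $0$ if there are none. To decide $L_{\mathcal S}$ at a length at most $T$, first test well-formedness. If $\mathsf B$ fails, accept exactly when $\mathsf B_1$ holds. If $\mathsf B$ holds, the query has at most $\nu(T)$ marks equal to $1$. Their number is a linear function of the mark letters, so we test whether it equals one of the even numbers up to $\nu(T)$. This is a formula of length $O(1+\nu(T))$ in flat tests. By Lemma~1, $L_{\mathcal S}$ is fixed-size for every tame $\sigma$ if $\nu$ is bounded. For ReLU and threshold networks we obtain
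\begin{equation}\label{eq:nu}
N^\sigma_{L_{\mathcal S}}(T)=O(1+\nu(T)).
\end{equation}

\textbf{A Linear Relation Among Records:} Let $a$ be a solution and let $w$ be a query for $a$, of width $\ell$. Decompose $w$ as in \eqref{eq:span}. For a labeled table $v$ of width $\ell$, write the encoding of its record with color $c$ and mark vector $x$ as
\[
R(v,c,x)=\bigl(\tau(v),\;B(v,c),\;C(c,x),\;M_v(x)\bigr),
\]
grouping coordinates by the four kinds of letter. The part $\tau(v)$ does not depend on $c$ or $x$. For fixed $c$, the part $B(v,c)$ is affine in the entries of $v$ and does not depend on its labels. The part $C(c,x)$ does not depend on $v$. The part $M_v(x)$ is affine in $x$, and is one map $M_{\mathrm d}$ for all decoys. Hence, for $x$ supported on the first $a_1$ columns,
\begin{equation}\label{eq:rel}
R(w,c,x)-R(w,0,0)-F(x)=\sum_j\lambda_j\bigl(R(w_j,c,x)-R(w_j,0,0)\bigr),
\end{equation}
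where $F(x)=\bigl(0,0,0,\,M_w(x)-M_w(0)-M_{\mathrm d}(x)+M_{\mathrm d}(0)\bigr)$ is linear in $x$.

\textbf{Proof of (a):} Suppose $\mathcal S$ has a solution. Let $A$ be the set of encodings of the width-$\ell$ decoy records allowed in $L'_{\mathcal S}$. Taking $c=1$ and $x=0$ in \eqref{eq:rel} gives $R(w,1,0)-R(w,0,0)\in\Lambda$. Let $f$ decide $L'_{\mathcal S}$ on words of $m\ell$ frames. In every slot $i$ we have $p_i(R(w,0,0))=1$ and $p_i(R(w,1,0))=0$. Lemma~3 gives $\ln\Pi_f(m)=\Omega(m)$. By Lemma~2(a), the size is unbounded for every tame $\sigma$, and is $\Omega(\sqrt m)$ for ReLU and threshold networks.

Since $\ell$ is fixed, $L'_{\mathcal S}$ falls under the second case of (a) when $\mathcal S$ is solvable. It falls under the first case otherwise. An algorithm distinguishing them would decide solvability.

\textbf{Proof of (b):} We show that $\nu$ is bounded if $L_{\mathcal S}$ is fixed-size. Suppose size $s$ suffices at all lengths, and let $a$ be any solution. Let $A$ now be the set of encodings of the width-$\ell$ decoy records allowed in $L_{\mathcal S}$. For $x\in\{0,1\}^{a_1}$, extended by zeros, let $c(x)$ be its parity. By \eqref{eq:rel}, each of the $2^{a_1}$ pairs
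\[
\bigl(R(w,c(x),x),\;\;R(w,0,0)+F(x)\bigr)
\]
has its difference in $\Lambda$. By Lemmas 2(a) and 3, for large $m$ there is a slot in which the acceptance probabilities of every pair differ by less than $2^{-a_1}$.

The first member of a pair is accepted with probability exactly $1-c(x)$. By a union bound, there is a single filling of the other slots on which $R(w,0,0)+F(x)$ produces the output $1-c(x)$ for every $x$. Since $F$ is linear, this is a network of size at most $s$ that tests even parity on $a_1$ bits. Lemma~4 now bounds $a_1$ in terms of $s$ and $\sigma$.

Thus $L_{\mathcal S}$ is fixed-size exactly when $a_1$ takes finitely many values on the solutions of $\mathcal S$. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete \cite{soare}, which proves hardness. For ReLU and threshold networks, ``$N_L^\sigma(T)\le s$'' is a first-order sentence over the real field and is decidable \cite{tarski}. Being fixed-size is therefore a statement $\exists s\,\forall T$ with a decidable body. \qed

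\subsection*{A.2 Proof of Corollary 1.1: No Gap Above Constant Size}

(a) Choose $\mathcal S$ whose solutions project onto $\{(i,\min\{T:g(T)\ge i\}):i\in\N\}$. A solution with $a_2\le T$ has $a_1\le g(a_2)\le g(T)$. So $\nu\le g$, and \eqref{eq:nu} gives the upper bound. Since $a_1$ takes infinitely many values, the nondecreasing function $N^\sigma_{L_{\mathcal S}}$ is unbounded.

(b) Given such a computable bound $\beta(n)$, being fixed-size would be equivalent to the $\Pi^0_1$ statement $\forall T\;N^\sigma_L(T)\le\beta(n)$. This contradicts $\Sigma^0_2$-hardness. \qed

\subsection*{A.3 Proof of Lemma 1: Flat Tests via Two Neurons}

The equations $z_i=0$ of a flat set take bounded integer values on $\Sigma^T$. For a large integer $K$ they are equivalent to the single equation $z=\sum_iK^iz_i=0$. The threshold gates $\I[z\ge0]$ and $\I[-z\ge0]$ test it, and formulas then cost $O(k)$ threshold gates or ReLUs.

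Now let $\sigma$ be continuous. By (O3), either $\sigma$ is $C^2$ near some $b$ with $\sigma''(b)\ne0$, or it is piecewise affine with a kink at some $b$. Put
\[
\gamma(h)=\sigma(b+h)+\sigma(b-h)-2\sigma(b).
\]
In both cases $\gamma(0)=0$, and $\gamma(h)$ has a constant nonzero sign for small $h\ne0$. With the right sign and a small $\epsilon>0$, the inequality $\pm\gamma(\epsilon z)\ge0$ therefore tests $z=0$ with two neurons.

At a kink, $\gamma(h)$ is a nonzero multiple of $|h|$ near $0$. Two neurons then simulate a ReLU on bounded inputs, which handles formulas.

In the $C^2$ case, $\gamma(\epsilon h)/(\epsilon^2\sigma''(b))\to h^2$ uniformly on bounded sets. Squares, and hence products, can thus be approximated arbitrarily well by $O(1)$ neurons. For tests $z_1=0,\dots,z_k=0$, consider $\sum_{I\subseteq\{1,\dots,k\}}c_I\prod_{i\in I}z_i^2$. If $|c_I|$ grows fast enough with $|I|$, then on every word this polynomial is nonzero and has the sign of $c_J$, where $J=\{i:z_i\ne0\}$. Choose the signs according to the formula, and approximate the polynomial closely on the finite set $\Sigma^T$. \qed

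\subsection*{A.4 Proof of Lemma 2: Information Visible to a Small Network}

(a) The input enters the network only through $s+1$ affine functions, one for each neuron and one for the output. Call their values $\theta\in\R^{s+1}$. A shift of the input translates $\theta$.

In a ReLU or threshold network, each preactivation is affine in $\theta$ once we specify which earlier preactivations are nonnegative. The output is therefore determined by the signs ($\ge0$ or $<0$) of at most $2^{s+1}$ affine functions. For $M$ shifts there are at most $H=M2^{s+1}$ such functions on $\R^{s+1}$. They have at most $(H+1)^{s+1}$ sign patterns, which gives the first bound.

For tame $\sigma$, consider the set of translations of $\theta$ that lead to output $1$. As $\theta$ and the internal weights vary, these sets form a definable family that depends only on $\sigma$ and $s$. By (O1) and the Sauer--Shelah lemma, $\Pi_f(M)\le(M+1)^{C_{\sigma,s}}$. A line of inputs maps affinely into $\R^{s+1}$, so (O2) bounds the number of changes along it.

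(b) Let $Y$ list the values $f(Z+h)$ for all shifts $h$ in the fixed set. The bit $Y_i=f(Z+h_i)$ is a function of $Y$ and $X_{<i}$. Measuring information in nats, the chain rule and independence give
\[
\ln\Pi_f(M)\ge H(Y)\ge\sum_iI(X_i;Y\mid X_{<i})=\sum_iI(X_i;Y,X_{<i})\ge\sum_iI(X_i;Y_i).
\]
Let $\mu_\xi=\E[Y_i\mid X_i=\xi]$ and $\mu=\E Y_i$. Pinsker's inequality gives
\[
I(X_i;Y_i)\ge\frac2{|A|}\sum_{\xi\in A}(\mu_\xi-\mu)^2\ge\frac{\varepsilon_i^2}{|A|}.
\]
Summing over $i$ proves the claim. \qed

\subsection*{A.5 Proof of Lemma 3: Masking by a Lattice of Noise}

Join the members of each pair by a finite chain whose steps are differences of elements of $A$. By the triangle inequality, at the cost of a constant factor we may assume that every pair has $y-y'=\xi-\xi'$ with $\xi,\xi'\in A$.

Let $Z=(X_1,\dots,X_m)$ be uniform on $A^m$. For each $i$, choose the pair that maximizes $|p_i(y)-p_i(y')|$, and let $h_i$ be the vector $y-\xi$ placed in slot $i$. Slot $i$ of $Z+h_i$ holds $y$ when $X_i=\xi$ and holds $y'$ when $X_i=\xi'$. Thus $\varepsilon_i=p_i(y)-p_i(y')$. By Lemma~2(b), some $i$ has $\varepsilon_i^2\le|A|\ln\Pi_f(m)/m$. \qed

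\subsection*{A.6 Proof of Lemma 4: Hardness of Modular Counting}

Setting inputs to zero shows that the required size is nondecreasing in $n$. Suppose size $s$ always suffices. Fix $K$, and split $n=mK$ inputs into $m$ slots. Apply Lemma~3 with $A=\{e_1,\dots,e_K\}$, the unit vectors, and with the pairs
\[
(e_1+\dots+e_k,\;ke_1),\qquad0\le k\le K.
\]
The first member always produces the output $\varphi(m-1+k)$. For large $m$, some slot has all probability gaps below $1/(K+1)$. By a union bound, there is a filling of the other slots on which $ke_1$ produces $\varphi(m-1+k)$ for every $k$.

These $K+1$ inputs lie on a line. If $\varphi$ has eventual period $\pi$ and $m$ is large, the output changes at least $\lfloor K/\pi\rfloor$ times along it. For large $K$ this contradicts Lemma~2(a). \qed

\subsection*{A.7 Proof of Theorem 2: Realization of Every Rational Exponent}

\textbf{The Language:} Write $\alpha=p/(p+q)$ with $p,q$ coprime, so that $p<q$ or $p=q=1$. List the $p$-element subsets of $\{1,\dots,q\}$ as $I_1,\dots,I_k$. On the vertices $0,\dots,k$, call $\{r-1,r\}$ the edge of \emph{track} $r$. The \emph{query edge} is $\{0,k\}$, and the \emph{blank edge} is the loop at $0$.

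There are segments numbered $0,\dots,q$. Track $r$ is \emph{active} in segment $0$ and in the segments $i\in I_r$. Let $\Gamma_i$ contain a symbol $(i,r)$ for each track $r$ active in segment $i$, and a symbol $(i,\text{blank})$. Let $\star$ be a symbol carrying the query edge. Fix a DFA for
\[
\Gamma_q^*\cdots\Gamma_2^*\,\Gamma_1^*\;\star\;\Gamma_0^*.
\]
A \emph{frame} is now three letters $\tau uv$, where $\tau$ is a transition of this DFA and $u,v$ are vertices. A word is \emph{well-formed} if it is a sequence of frames, its transitions form an accepting run, and each $uv$ is an orientation of the edge named by $\tau$. The last condition says that, for each vertex $y$, the sum $\I[u=y]+\I[v=y]$ is the multiplicity of $y$ in that edge. So well-formedness is flat.

Let $L$ be the regular language of well-formed words whose query frame has $(u,v)=(0,k)$.

\textbf{Upper Bound, Profiles:} Consider words of $m$ frames. By Lemma~1 it suffices to be correct on well-formed words. Let $j$ be the index of the query frame, and define
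\[
y_t^r=\I[v_t\ge r]-\I[u_t\ge r]\in\{-1,0,1\}.
\]
This is linear in the input. It is nonzero only at the query and at frames of track $r$. For every $r$, the word is in $L$ exactly when $y_j^r=1$.

Let $b$ be the least power of two with $b\ge\max(2,m^\alpha)$, and let $G\ge0$ be the least integer with $b2^G\ge m$. Let $d_i$ be the number of frames in segments $1,\dots,i$. For $0\le i<q$, let $B_i$ be the least of $b,2b,4b,\dots$ that is at least $d_i$, and put $B_q=b2^G$. The \emph{profile} of the word is
\[
g=(g_1,\dots,g_q),\qquad g_i=\log_2(B_i/B_{i-1}).
\]
Its entries are nonnegative integers with sum $G$, and it determines the $B_i$. If frame $t$ lies in segment $i\ge1$ and $j-t>b$, then
\begin{equation}\label{eq:dist}
B_{i-1}/2<j-t\le B_i.
\end{equation}

\textbf{Upper Bound, Measurements:} For each possible profile $g$, choose $r$ so that $I_r$ indexes $p$ smallest entries of $g$, and let $\mu(g)$ be their sum. Sort the frame indices $t$ into classes according to the tuple
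\[
\Bigl(\lfloor2t/B_{i-1}\rfloor\bmod(2^{g_i+1}+1)\Bigr)_{i\in I_r}.
\]
There are at most $3^p2^{\mu(g)}$ classes. For each class $C$ take the linear form $Y_{g,C}=\sum_{t\in C}3^{-t}y_t^r$.

Under \eqref{eq:dist}, the integers $\lfloor2j/B_{i-1}\rfloor$ and $\lfloor2t/B_{i-1}\rfloor$ differ by an amount between $1$ and $2^{g_i+1}$. So a frame of track $r$ more than $b$ places before $j$ is never in the class of $j$. For the true profile and the class of $j$, the form therefore equals
\[
Y=\sum_{t\ge j-b}3^{-t}y'_t,\qquad y'_t\in\{-1,0,1\},\qquad y'_j=y_j^r.
\]

We count the forms. Suppose $p<q$ and put $\Delta=\max_ig_i-\min_ig_i$. Then
\[
pG-q\mu(g)=\sum_{i\in I_r,\;i'\notin I_r}(g_{i'}-g_i)\ge\Delta.
\]
At most $(2\Delta+1)^q$ profiles have a given $\Delta$, since each entry is within $\Delta$ of $G/q$. Hence
\[
\sum_g2^{\mu(g)}\le2^{pG/q}\sum_{\Delta\ge0}(2\Delta+1)^q2^{-\Delta/q}=O\bigl(m^{(1-\alpha)p/q}\bigr)=O(m^\alpha).
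\]
If $p=q=1$ there is one profile, and the same bound holds.

\textbf{Upper Bound, Decoding:} The $d_i$ are linear in the input. So is every function $\psi(j)$, because $\psi(j)=\sum_t\psi(t)\,\I[\text{frame }t\text{ is the query}]$. For each pair $(g,C)$, a bounded number of neurons therefore computes the bit ``the profile is $g$ and $j\in C$'' and multiplies $Y_{g,C}$ by it. The sum of these products is $Y$.

Using the binary digits of $j$, we multiply $Y$ by $3^{j-b}$ with $O(\log m)$ conditional scalings. The result is the finite sum $\sum_{i\ge0}3^{-i}y'_{j-b+i}$. Its terms after the first add up to less than $1/2$ in absolute value, so comparisons with $\pm1/2$ reveal the leading digit. Subtract that digit, multiply by $3$, and repeat. Round $b+1$ reveals $y_j^r$. The total size is $O(m^\alpha+\log m+b)=O(m^\alpha)$.

\textbf{Lower Bound, Positions:} For an integer $n\ge2$, now set $b=n^p$, $D_i=b(2n)^i$ and $m=D_q=2^qn^{p+q}$. Let $f$ be a network of size at most $s$, with $s\ge1$, that decides $L$ on $m$ frames, indexed from $0$. Define
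\[
J=\Bigl\{j_0+\sum_{i=1}^q2D_{i-1}j_i\;:\;0\le j_0<b,\;\;0\le j_1,\dots,j_q<n\Bigr\}.
\]
By induction, the digits $j_0,\dots,j_i$ contribute less than $D_i$. Hence $J\subseteq[0,m)$ and digits are unique. Moreover, if $t<j$ lie in $J$ and their highest differing digit is $i\ge1$, then
\begin{equation}\label{eq:scale}
D_{i-1}<j-t<D_i.
\end{equation}
Elements that differ only in digit $0$ form a \emph{cluster}.

\textbf{Lower Bound, Random Words:} For each $t\in J$, independently choose a uniform track $r_t$ and a uniform bit $X_t$. For $j\in J$, define a well-formed word $W_j$ as follows.
\begin{itemize}
\item Frame $j$ is the query, with the rejecting orientation $(k,0)$.
\item Frames after $j$ lie in segment $0$. A frame $t<j$ lies in the least segment $i\ge1$ with $j-t\le D_i$.
\item A frame $t\ne j$ carries track $r_t$ if $t\in J$, that track is active in its segment, and $t$ is not an earlier member of the cluster of $j$. Its orientation is $(r_t-1,r_t)$ if $X_t=1$ and the reverse if $X_t=0$. All remaining frames are blank.
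\end{itemize}
The word $W_j$ does not depend on $r_j$ or $X_j$. Its transition letters do not depend on any $X_t$.

\textbf{Lower Bound, Choosing a Track:} Let $e_y$ be the one-hot vector of vertex $y$. Changing the orientation of track $r$ from $(r,r-1)$ to $(r-1,r)$ adds
\[
\delta_r=(e_{r-1}-e_r,\;e_r-e_{r-1})
\]
to the encoding of $uv$. The sum $\delta_1+\dots+\delta_k$ telescopes to the change from $(k,0)$ to $(0,k)$. Write $\delta_r^{(t)}$ for $\delta_r$ placed in frame $t$, and set
\[
V_j^r=\enc{W_j}+\delta_1^{(j)}+\dots+\delta_r^{(j)},\qquad a_{j,r}=f(V_j^r)-f(V_j^{r-1}).
\]
The intermediate vectors need not encode words. The endpoints do, so $\sum_{r=1}^ka_{j,r}=1$. Fix $r$ such that the average of $\E a_{j,r}$ over $j\in J$ is at least $1/k$.

Partition $J$ according to the digits $j_i$ with $i\in\{1,\dots,q\}\setminus I_r$. Each part has $bn^p=b^2$ elements, and on some part $\Phi$ the average is still at least $1/k$. Let $\Phi'=\{t\in\Phi:r_t=r\}$. Since $a_{j,r}$ is independent of $r_j$,
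\[
\E\sum_{j\in\Phi'}a_{j,r}\ge b^2/k^2.
\]
Fix all the $r_t$, and then all $X_t$ with $t\notin\Phi'$, so that this inequality still holds over the remaining bits.

\textbf{Lower Bound, Information:} Put $Z=\sum_{t\in\Phi'}X_t\delta_r^{(t)}$ and let $j\in\Phi'$. Every $t\in\Phi'$ with $t>j$ carries track $r$ in $W_j$. So does every $t\in\Phi'$ in an earlier cluster: its highest digit differing from $j$ has an index $i\in I_r$, and it lies in segment $i$ by \eqref{eq:scale}. Consequently
\[
V_j^{r-1}+X_j\delta_r^{(j)}=Z+h_j,
\]
where $h_j$ depends only on $j$ and the bits $X_t$ of earlier members of its cluster. There are at most $b^22^b$ such shifts in total.

Apply Lemma~2(b) to the bits of $\Phi'$ in increasing order. Since $W_j$ does not depend on $X_j$, we have $\varepsilon_j=\E a_{j,r}$. Cauchy--Schwarz and Lemma~2 give
\[
\frac{b^2}{k^4}\le\sum_{j\in\Phi'}\varepsilon_j^2\le2\ln\Pi_f(b^22^b)=O(s(s+b)).
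\]
Hence $s=\Omega(b)=\Omega(m^\alpha)$. Consecutive values of $m$ have bounded ratio and $N_L$ is nondecreasing, so $N_L(T)=\Omega(T^\alpha)$ for all large $T$. \qed

\subsection*{A.8 Proof of Theorem 3: The Boundary with a Neutral Letter}

Let $\eta:\Sigma^*\to M$ be the syntactic morphism. We represent elements of $M$ by words, padded with neutral letters to a common length. If two words have different images, there is a context $U,V$ in which exactly one of them is accepted.

\textbf{(i) implies (ii):} Suppose the powers of $x$ are not eventually constant. In some context, $\varphi(i)=\I[Ux^iV\in L]$ is eventually periodic and not eventually constant. Let each of $n$ bits choose between $x$ and a neutral block. This substitution is affine, so $L$ is not fixed-size by Lemma~4.

Suppose next that an identity in (ii) fails in a context $U,V$, and that size $s$ always suffices. Place many neutral slots between $U$ and $V$. On any six slots, in increasing order, we may write $(x,u,x,y,v,z)$, called type~I, or $(x,u,y,x,v,z)$, called type~II. The two types receive different outputs.

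The \emph{activation pattern} of an input records which preactivations are nonnegative, including that of the output. The real inputs with a given pattern form a convex set. Color each six-element set of slots by the patterns of its two words. There are at most $4^{s+1}$ colors. With enough slots, Ramsey's theorem gives eleven slots on which the color is constant. Number them $1,\dots,11$ and take these four words:
\begin{center}
\begin{tabular}{ccc}
\toprule
&Two words of type I&Two words of type II\\
\midrule
$z=x$&$(1,2,3,4,6,9)$, $(5,6,7,8,10,11)$&$(1,2,4,5,6,7)$, $(3,6,8,9,10,11)$\\
$z=y$&$(1,2,3,4,6,7)$, $(5,6,8,9,10,11)$&$(1,2,4,5,6,9)$, $(3,6,7,8,10,11)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the two pairs put the same multiset of blocks in every slot. Their encodings therefore have the same midpoint. By convexity this midpoint receives both outputs, a contradiction.

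\textbf{(ii) implies (iii):} The identities allow two adjacent distinct letters to be swapped unless both are first occurrences or both are last occurrences. Take $k=\omega+2$. For a letter occurring at least $k$ times, move all its occurrences except the first and last next to the first. Aperiodicity then reduces its count to exactly $k$. This preserves the image in $M$ and both orders.

It remains to compare two words with equal letter counts and equal orders of first and of last occurrences. Match the $i$th occurrence of each letter in one word with its $i$th occurrence in the other. Sort the first word into the second by swapping adjacent inverted pairs. An inverted pair never consists of equal letters, of two first occurrences, or of two last occurrences. So every swap preserves the image.

\textbf{(iii) implies (i):} Threshold gates determine the capped counts. If $a$ and $b$ both occur, the sign of $\sum_t2^{-t}(\I[w_t=a]-\I[w_t=b])$ tells which occurs first. The weights $2^t$ tell which occurs last. Membership is a fixed Boolean function of these finitely many bits.

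\textbf{The Criterion for (b):} Now let $k=|M|$, and consider the condition
\begin{equation}\label{eq:swap}
\eta(UabV)=\eta(UbaV)\quad\text{for all letters $a,b$ and all $U,V$ that each contain $a$ at least $k$ times.}
\end{equation}
The set of images of the words containing $a$ at least $k$ times is computable. Hence \eqref{eq:swap} is decidable, as is (ii).

\textbf{If the Criterion Holds:} For each letter $a$, move all its occurrences other than the first $k$ and last $k$ next to the $k$th. It follows that $\eta(w)$ is determined by two pieces of data. One is the subword formed by the first $k$ and last $k$ occurrences of all letters. The other is the list of powers $\eta(a)^{\max(0,n_a-2k)}$, where $n_a$ counts the letter $a$. These powers are eventually periodic in $n_a$, and a residue of $n_a$ is found with $O(\log T)$ conditional subtractions.

To locate the first $a$, start with $Y=\sum_{t=1}^T2^{-t}\,\I[w_t=a]$. The case $Y=0$ is detected by a comparison. Otherwise, for $e=\lceil\log_2T\rceil,\dots,0$, multiply $Y$ by $2^{2^e}$ if the result stays below $1$. These decisions are the binary digits of the number of leading zeros. Replace $Y$ by $2Y-1$ and repeat to locate the next $a$. After $k$ rounds, and $k$ more on the reversed word, a bounded number of comparisons determines the subword. The total size is $O(\log T)$.

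\textbf{If the Criterion Fails:} After absorbing a context into $U$ and $V$, exactly one of $UabV$ and $UbaV$ is in $L$. Among the empty prefix of $U$ and the prefixes ending at its first $k$ letters $a$, two have the same image. So $U=U_1EU_2$, where $E$ contains $a$ and $\eta(U_1E^iU_2)=\eta(U)$ for all $i$. Factor $V=V_1FV_2$ in the same way. Replace $E$ and $F$ by powers containing equally many letters $a$. The words
\[
U_1E^iU_2\;a\;V_1F^{m-i}V_2,\qquad1\le i\le m,
\]
all contain the same number, $O(m)$, of letters $a$. Their stretches without $a$ have bounded length. The displayed $a$ has a different rank among the occurrences of $a$ for each $i$.

Lay out these words in slots of one fixed length, padded with neutral letters. Slot $0$ holds the prefix before the first $a$. Slot $t\ge1$ has three reserved positions, followed by the stretch after the $t$th $a$. Put that $a$ in the first or third reserved position according to a bit $X_t$. In the slot of the displayed $a$, put $b$ in the second reserved position.

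The encoding of the $i$th word has the form $Z(X)+h_i$, where $Z$ does not depend on $i$ and $h_i$ does not depend on $X$. Its membership in $L$ reveals the bit $X_t$ of the displayed $a$. A correct network on this length, which is $O(m)$, therefore has $\Pi_f(m)\ge2^m$. Lemma~2(a) gives size $\Omega(\sqrt m)$. \qed

\end{document}
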